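\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\kl}{\mathsf{kl}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\d}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Entropy-Constrained Gaussian Channel Capacity\\ at High Signal-to-Noise Ratio, Uniformly in the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
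We determine the capacity of the real scalar Gaussian channel under an average-power constraint and an entropy constraint $H(X)\le h$, up to an additive error of order $\log\snr/\sqrt{\snr}$ that is uniform in $h$. The discrete Gaussian input is optimal within this error. In particular, as the signal-to-noise ratio (SNR) grows, the largest gap between $\min\{h,\frac12\log(1+\snr)\}$ and the capacity converges to an explicit constant, about $0.15$ bit. The converse rests on an exact result. On the Gaussian channel modulo an interval, at every noise level, $n$ equally spaced equiprobable points maximize the mutual information among all inputs of entropy at most $\log n$, however many atoms these have. The proof uses a small number of numerical evaluations, which are listed.
\end{abstract}

\section{Introduction}

Let $I(X,\snr)=I(X;\sqrt{\snr}\,X+Z)$, where $Z\sim\mathcal N(0,1)$ is independent of the real input $X$. To model a transmitter fed through a rate-limited link, Girish, Shamai and Telatar \cite{GST25} defined
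\[
C_H(h,\snr)=\sup\{I(X,\snr):\ \bbE[X^2]\le1,\ H(X)\le h\}.
\]
This is at most $\min\{h,C(\snr)\}$, where $C(\snr)=\frac12\log(1+\snr)$. The problem is not convex, and \cite{GST25} asks for nontrivial bounds at intermediate values of the entropy and the SNR.

In \cite{GST26}, the same authors fix the input and let $\snr\to\infty$. The exponent of the equivocation then depends only on the minimum distance, and a discrete Gaussian makes this distance largest. In that limit, however, the channel is far better than the link feeding it. When the two are matched, so that $h-C(\snr)$ stays bounded, the atoms are a bounded number of noise standard deviations apart. Minimum distance no longer decides the outcome, and unequal spacings, clusters and light atoms placed between heavy ones all have to be ruled out.

We show that none of these helps. For $\snr\ge1$ we give a formula for $C_H(h,\snr)$ whose additive error vanishes as $\snr\to\infty$, uniformly in $h$, and the discrete Gaussian attains it. This is a channel-coding counterpart of the theorem of Gish and Pierce \cite{GP68} that uniform scalar quantizers are asymptotically optimal under an entropy constraint. The role of their $0.254$ bit is played by a worst-case loss of about $0.15$ bit. The main step is an exact inequality for the Gaussian channel on a circle.

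\subsection{Prior work}
The rates achieved by equally spaced inputs are well understood \cite{Ung82,OW90,FTC00}, also with Gaussian shaping \cite{KP93,LB14}, and our achievability bound is a standard argument. Our contribution is the converse. Earlier converses for $C_H$ \cite{GST25} concern low SNR or follow from strong data processing inequalities \cite{CPW18}. Barletta and Dytso \cite{BD26} bound the minimum mean-square error and the mutual information through R\'enyi entropies of the input, and Wu and Verd\'u \cite{WV10} study a cardinality constraint. To our knowledge, the limiting trade-off between $h$ and $C_H$ had not been identified.

Two known optimality properties of equal spacing enter the proof. The first holds for a given \emph{number} of points. It is the optimality of the rectangle quadrature rule for variation diminishing kernels \cite{Zhe81,Ngu87,Bab87}, of which Lemma~\ref{lem:card} is a version, proved by the zero-counting method of that literature. The second holds for \emph{quadratic} energies. It is the linear programming bound of Cohn and Kumar \cite{CK07}, which we use together with the Gaussian majorant of Carneiro, Littmann and Vaaler \cite{CLV13}. Neither suffices here, since entropy does not limit the number of atoms and mutual information is not quadratic.

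\subsection{Notation}
Logarithms are natural. The density of $Z$ is $\varphi$, differential entropy is $\hd(\cdot)$, and $\av{\cdot}$ is the mean of a periodic function. We write $\hat\kappa(\xi)=\int\kappa(x)e^{-\mathrm i\xi x}\d x$, $u_+=\max\{u,0\}$ and $\kl(u,v)=u\log(u/v)-u+v$. As in \cite{GST26}, the discrete Gaussian $X_h$ has mass proportional to $e^{-\lambda_hj^2}$ at $j\mathsf d_h$, $j\in\bbZ$, with parameters chosen so that $H(X_h)=h$ and $\bbE[X_h^2]=1$.

\section{Main results}

For a spacing $\Delta>0$, put $\omega=2\pi/\Delta$, $q=e^{-\omega^2/2}$ and
\[
\theta_\Delta(y)=\Delta\sum_{j\in\bbZ}\varphi(y-j\Delta)=\sum_{j\in\bbZ}q^{j^2}e^{\mathrm ij\omega y}.
\]
Define
\[
D(\Delta)=\av{\theta_\Delta\log\theta_\Delta},\qquad
G(\Delta)=D(\Delta)+\log\frac{\sqrt{2\pi e}}{\Delta}=\bbE\log\frac{\sum_j\varphi(Z-j\Delta)}{\varphi(Z)}.
\]
Thus $D$ is the capacity of the Gaussian channel modulo $\Delta$ \cite{FTC00}, and $G$ is the equivocation of a flat input on $\Delta\bbZ$. Jacobi's triple product gives
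\[
D(\Delta)=\sum_{j\ge1}\Big[\log(1-q^{2j})+\frac{2(-1)^{j+1}q^{j^2+j}}{j(1-q^{2j})}\Big].
\]

\begin{theorem}[$C_H$ uniformly in the entropy]\label{thm:main}
Let $h>0$, $\snr\ge1$ and $\Delta=\sqrt{2\pi e\,\snr}\;e^{-h}$. Then
\[
h-G(\Delta)\ \le\ I(X_h,\snr)\ \le\ C_H(h,\snr)\ \le\ h-G(\Delta)+\frac{2+1.4\log(1+\sqrt\snr)}{\sqrt\snr}.
\]
\end{theorem}

The main term can also be written as $h-G(\Delta)=\frac12\log\snr-D(\Delta)$.

\begin{corollary}[Limiting trade-off and worst-case loss]\label{cor}
For each real $t$,
\[
\lim_{\snr\to\infty}\big[C(\snr)-C_H(C(\snr)+t,\snr)\big]=D(\sqrt{2\pi e}\,e^{-t}).
\]
Moreover,
\[
\lim_{\snr\to\infty}\ \sup_{h>0}\big[\min\{h,C(\snr)\}-C_H(h,\snr)\big]=D(\sqrt{2\pi e})\approx0.150\text{ bit}.
\]
\end{corollary}

At high SNR, a link whose rate equals the channel capacity therefore costs $0.150$ bit. Half a bit of extra link rate reduces the loss to $0.014$ bit, and a full bit reduces it to $0.00014$ bit. Both results follow from the next theorem, which has no error term. Since $L$ is arbitrary, it covers every noise level.

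\begin{theorem}[Equal spacing is exactly optimal on the circle]\label{thm:circle}
Let $L>0$, let $X$ be a discrete random variable on $\bbR/L\bbZ$ with finite entropy, and let $Y=X+Z\bmod L$. Then
\[
\hd(Y)\le\log L-D\big(Le^{-H(X)}\big).
\]
In particular, for every integer $n\ge1$, the uniform distribution on $n$ equally spaced points maximizes $I(X;Y)$ subject to $H(X)\le\log n$.
\end{theorem}

All three statements are proved in Section~\ref{sec:proofs}.

\section{Technical details}\label{sec:proofs}

Section~\ref{sec:red} reduces the results to one inequality for periodic configurations, and Section~\ref{sec:min} collects properties of its minimizers. Sections~\ref{sec:fine} and~\ref{sec:coarse} prove the inequality for $\Delta\le3.65$ and $\Delta\ge3.65$, respectively.

Apart from values of elementary functions, the numerical input consists of ten one-dimensional Gaussian integrals, given in \eqref{eq:num} and Table~\ref{tab:coarse}. They were evaluated by the trapezoidal rule in ordinary, not interval, arithmetic. Only three or four decimals are needed.

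\subsection{Reduction to periodic configurations}\label{sec:red}

Fix $\Delta$, drop it from the notation, and put
\[
\mu=\Delta D'(\Delta)=\av{\theta'^2/\theta}>0,\qquad m=1-\mu=-\Delta G'(\Delta).
\]
The second expression for $\mu$ is de Bruijn's identity. If $f_j=\varphi(\cdot-j\Delta)$ and $f=\sum_jf_j$, then $1+(\log f)''=\Delta^2\sum_{i<j}(j-i)^2f_if_j/f^2$. Multiply by $f$, integrate over a period and use $(j-i)^2\ge j-i$. This gives
\begin{equation}\label{eq:ma}
m\ge\Delta^2\int_\bbR\frac{(\sum_{j\le0}f_j)(\sum_{j>0}f_j)}{f}\ge a(\Delta),\qquad
a(\delta):=\delta^2\int_\bbR\frac{\varphi(y)\varphi(y-\delta)}{\varphi(y)+\varphi(y-\delta)}\d y.
\end{equation}
Hence $0<m<1$, $D$ is increasing and $G$ is decreasing.

A \emph{configuration} consists of increasing positions $x_i$ and masses $p_i\ge0$, $i\in\bbZ$, with $x_{i+n}=x_i+L$ and $p_{i+n}=p_i$. The total mass is free. From now on, sums over $i$ run over one period. Put
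\[
f_i=p_i\varphi(\cdot-x_i),\qquad f=\sum_{j\in\bbZ}f_j,\qquad F=\Delta f,\qquad \ell_i=\bbE\log\frac{f(x_i+Z)}{f_i(x_i+Z)}\ge0.
\]
The equivocation per period is $\calH=\sum_ip_i\ell_i=\int_0^L(f\log f-\sum_{j\in\bbZ}f_j\log f_j)$. Define
\begin{align}
\calF&=\calH+m\sum_i(p_i\log p_i-p_i)-G\sum_ip_i+\frac{mL}\Delta\label{eq:F1}\\
&=\frac1\Delta\int_0^LF\log F-\mu\sum_ip_i\log p_i-(D+m)\sum_ip_i+\frac{mL}\Delta.\label{eq:F2}
\end{align}
This vanishes for unit masses on $\Delta\bbZ$.

\begin{proposition}\label{prop}
For every $\Delta>0$ and every configuration, $\calF\ge0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
For finitely supported $X$, take $p_i=(L/\Delta)\Pr\{X=x_i\}$ in \eqref{eq:F2}. Proposition~\ref{prop} gives
\begin{equation}\label{eq:tangent}
\hd(Y)\le m\log L+\mu\big(H(X)+\log\Delta\big)-D(\Delta)\qquad\text{for every }\Delta>0.
\end{equation}
For countable support, truncate and renormalize. The input entropies converge and the output densities converge uniformly, so \eqref{eq:tangent} persists. Now choose $\Delta=Le^{-H(X)}$. For the last claim, note that $I(X;Y)=\hd(Y)-\hd(Z\bmod L)$, that $D$ is increasing, and that the uniform $n$-point input has output density $\theta_{L/n}/L$.
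\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $s=\snr$.

\emph{(a) Lower bound.} Poisson summation gives $\sum_je^{-\lambda j^2}\ge\sqrt{\pi/\lambda}$. Hence
\[
h\ge\tfrac12\log(\pi/\lambda_h)+\lambda_h/\mathsf d_h^2\ge\tfrac12\log(2\pi e/\mathsf d_h^2),
\]
that is, $\mathsf d_h\sqrt s\ge\Delta$. The equivocation of $X_h$ is at most the logarithmic loss of the posterior computed from a flat prior on its lattice. That loss equals $G(\mathsf d_h\sqrt s)\le G(\Delta)$.

\emph{(b) Upper bound.} Rescale so that $\bbE[X^2]\le s$ and $Y=X+Z$. We reveal a random window containing $X$ and wrap it into a circle. Let $R=\sqrt{X^2+2sE}$, where $E$ is an independent exponential variable of mean one. Given $X=x$, the density of $R$ is $(r/s)e^{-(r^2-x^2)/2s}$ on $r>|x|$. Comparing it with the probability density $2r^2e^{-r^2/2s}/(s\sqrt{2\pi s})$ on $r>0$ gives
\begin{equation}\label{eq:IXR}
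I(X;R)+\bbE\log2R\le\tfrac12\log(2\pi es).
\end{equation}
Let $J$ be the integer nearest to $Y/2R$. Then
\[
I(X;Y)\le I(X;R)+\hd(Y\bmod 2R\mid R)+H(J)-\tfrac12\log2\pi e.
\]
Apply \eqref{eq:tangent} conditionally on $R$, with $L=2R$. Since $I(X;R)+\mu H(X\mid R)=mI(X;R)+\mu H(X)$ and $h+\log\Delta=\frac12\log(2\pi es)$, inequality \eqref{eq:IXR} yields
\[
I(X;Y)\le\tfrac12\log s-D(\Delta)+H(J).
\]
It remains to bound $H(J)$. We have $|J|\le\mathbf 1\{|Y|>R\}+|Z|/2R$ almost surely, and
\[
\Pr\{|Y|>R\}\le\frac{\bbE(2XZ+Z^2)_+}{2s}\le\frac{0.4}{\sqrt s}+\frac1{2s},\qquad
\bbE\frac{|Z|}{2R}\le\bbE\frac{|Z|}{2\sqrt{2sE}}=\frac1{2\sqrt s}.
\]
So $\bbE|J|\le1.4/\sqrt s$. Finally, use $H(J)\le\lambda\bbE|J|+\log\sum_je^{-\lambda|j|}$ with $e^\lambda=1+\sqrt s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
As $C(\snr)-\frac12\log\snr\to0$, the first limit is immediate. For the second, $\min\{h,\frac12\log\snr\}-(h-G)=\min\{G,D\}$. This is largest where $G=D$, namely at $\Delta=\sqrt{2\pi e}$.
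\end{proof}

\subsection{Optimal masses}\label{sec:min}

In proving Proposition~\ref{prop} we may assume $L\ge\Delta$, because repeating the period multiplies $\calF$ by a positive integer. By \eqref{eq:F1} and $\calH\ge0$, the minimum of $\calF$ over the masses, with $L$ and the positions fixed, is attained. Take a minimizer and discard its zero masses. If no atom remains, then $\calF=mL/\Delta>0$. Otherwise we call the result a \emph{minimal} configuration. It suffices to treat these.

For $\rho,\delta>0$ let
\[
A(\rho,\delta)=\bbE\log\big(1+\rho e^{\delta Z-\delta^2/2}\big),\qquad \Xi(\rho,\delta)=\frac{A(\rho,\delta)}{\log(1+\rho)}.
\]

\begin{lemma}[Minimal configurations]\label{lem:min}
A minimal configuration has the following properties.
\begin{enumerate}
\item[(a)] $p_i\le e^{G/m}$ and $f\le e^{G/m}/\sqrt{2\pi}$.
\item[(b)] $\calF(p)\ge\calF(\tilde p)-m\sum_i\kl(\tilde p_i,p_i)$ for any other masses $\tilde p$ at the same positions.
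\item[(c)] If $n\ge2$ and $j=i\pm1$, then $\Xi(p_j/p_i,|x_j-x_i|)\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\partial\calH/\partial p_i=\ell_i$, stationarity gives $\ell_i=G-m\log p_i$. Thus $p_i\le e^{G/m}$ and $\ell_i+\log p_i=G+\mu\log p_i\le G/m$. Fix $y$, and let $W$ equal $x_j-y$ with probability $w_j=f_j(y)/f(y)$. Gibbs' inequality gives $\sum_jw_j\ell_j\ge H(W\mid W+Z)\ge H(W)-\bbE[W^2]/2$. Also,
\[
\sum_jw_j\log p_j=-H(W)+\bbE[W^2]/2+\log(\sqrt{2\pi}f(y)).
\]
Adding the two relations proves (a).

Next, let $(w_j)$ be any periodic partition of unity, and put $\tilde\ell_i=-\bbE\log w_i(x_i+Z)$. Gibbs' inequality gives $\calH(\tilde p)\le\sum_i\tilde p_i\tilde\ell_i$. With the stationarity condition, this becomes
\[
0\le\calF(\tilde p)-\calF(p)\le\sum_i\tilde p_i(\tilde\ell_i-\ell_i)+m\sum_i\kl(\tilde p_i,p_i).
\]
The choice $w_j=f_j/f$ proves (b). For (c), merge atom $j$ into atom $i$ in every period: take $\tilde p_i=p_i+p_j$, $w_i=(f_i+f_j)/f$ and $\tilde p_j=w_j=0$. With $\rho=p_j/p_i$, the right side is $(p_i+p_j)[m\log(1+\rho)-A(\rho,|x_j-x_i|)]$.
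\end{proof}

\subsection{Fine lattices: $\Delta\le3.65$}\label{sec:fine}

Here $\omega^2\ge2.963$ and $q\le0.2273$. We split $u\log u$ into a quadratic part and a convex part. The quadratic part penalizes unequal masses. The convex part is bounded in terms of the number of heavy atoms.

We use Sturm's theorem for the heat equation on a circle \cite{Kar68,Ang88}, in the following form.
\begin{quote}
(S) Suppose that the circle splits into $2k$ consecutive arcs, possibly single points, on which a nonzero signed measure is alternately nonnegative and nonpositive. Then its convolution with a Gaussian has at most $2k$ zeros, counted with multiplicity.
\end{quote}

\begin{lemma}[A given number of atoms]\label{lem:card}
Let $\Phi$ be convex and $C^1$ on $[0,\infty)$, and let $\Psi(t,\nu)=\av{\Phi(t\theta_{\Delta/\nu})}$ for $t\ge0$, $\nu>0$. Every configuration with $n$ atoms per period satisfies $\av{\Phi(F)}\ge\Psi(\av F,n\Delta/L)$. Moreover, $\Psi$ is convex.
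\end{lemma}

\begin{proof}
We may assume that $\av F>0$ and, by approximation, that $\Phi'$ is strictly increasing. Let $\sigma$ minimize $\av{\Phi(F)}$ among nonnegative measures on $\bbR/L\bbZ$ with the given mass and at most $n$ atoms. Say it has $k$ atoms, and put $U=\varphi*\Phi'(F)$.

Varying masses and positions shows that $U-\lambda$ has a double zero at each atom, for some constant $\lambda=\Phi'(b)$. Now $\Phi'(F)-\lambda$ has the sign of $F-b=\varphi*(\Delta\sigma-b\d x)$. By two applications of (S), $U-\lambda$ has at most $2k$ zeros. It therefore has one strict sign away from the atoms.

Let $\tau$ be the smallest gap of $\sigma$, and suppose that the translate $\sigma_\tau$ differs from $\sigma$. The two measures share $j\ge1$ atoms, and their other $2(k-j)$ atoms alternate around the circle. The function $U-U(\cdot-\tau)$ has double zeros at the shared atoms and alternating strict signs at the others. So it has at least $2k$ zeros. But $\sigma-\sigma_\tau$ has fewer than $2k$ atoms, and two applications of (S) allow at most $2k-2$ zeros. Hence $\sigma=\sigma_\tau$, and $\sigma$ is uniform on $k$ equally spaced points. Smoothing decreases convex means, so $\Psi$ is nonincreasing in $\nu$. This proves the inequality.

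For convexity, apply the inequality to a period made of long stretches of two different lattices, and let both lengths tend to infinity in a fixed ratio.
\end{proof}

Let $\mathsf s(x)=\sin^2(\omega x/2)/(\omega x/2)^2$. For a centered Gaussian density $\kappa$, the function
\[
\kappa^+(x)=\sum_{j\in\bbZ}\mathsf s(x-j\Delta)\big[\kappa(j\Delta)+\kappa'(j\Delta)(x-j\Delta)\big]
\]
interpolates $\kappa$ and $\kappa'$ on $\Delta\bbZ$ and is $O(x^{-2})$. By \cite[Theorem~4]{CLV13} and Poisson summation,
\begin{equation}\label{eq:FT}
\widehat{\kappa^+}(\xi)=\sum_{j\ge1}j\big[\hat\kappa(j\omega-t)-\hat\kappa(j\omega+t)\big],\qquad t=(\omega-|\xi|)_+.
\end{equation}
Also $\hat{\mathsf s}(\xi)=\Delta t/\omega$.

\begin{lemma}[Band-limited bounds; cf.\ \cite{CLV13,CK07}]\label{lem:band}
We have $0\le\kappa^+-\kappa\le c_\kappa\mathsf s$, where $c_\kappa=\frac{\mathrm d}{\mathrm d\Delta}\sum_{j\in\bbZ}\hat\kappa(j\omega)>0$.
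\end{lemma}

\begin{proof}
Periodize with period $N\Delta$. For any real $b$, the periodization of $\kappa-\kappa^++b\mathsf s$ is the convolution of $\kappa$ with a point mass minus a trigonometric polynomial of degree at most $N-1$. By (S) it has at most $2N$ zeros. Of these, $2N-2$ are the double zeros of the periodization of $\mathsf s$. Hence the ratio of the periodizations of $\kappa^+-\kappa$ and $\mathsf s$ takes each value at most twice. Being even, it is monotone on $[0,N\Delta/2]$.

Letting $N\to\infty$, we find that $(\kappa^+-\kappa)/\mathsf s$ is monotone on $[0,\infty)$. It vanishes at $0$, and at infinity it tends to $\sum_j[\kappa(j\Delta)+j\Delta\kappa'(j\Delta)]=c_\kappa$.
\end{proof}

Put
\[
c=\Delta\frac{\mathrm d\av{\theta^2}}{\mathrm d\Delta}=4\omega^2\sum_{j\ge1}j^2q^{2j^2},\qquad M=1+2.21q,\qquad B=1.65+1.2q.
\]

\begin{lemma}[The quadratic part]\label{lem:quad}
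Let $\Delta\le3.65$. Every configuration with $F\le B$ satisfies
\[
\frac1\Delta\int_0^L\Big[F^2-\frac{(F-M)_+^3}{3M}\Big]\ge c\sum_ip_i^2+\big(\av{\theta^2}-c\big)\Big(2\sum_ip_i-\frac L\Delta\Big).
\]
\end{lemma}

\begin{proof}
Let $K=\varphi*\varphi$ and $K_0=K^+-(c/\Delta)\mathsf s$. By Lemma~\ref{lem:band}, $K\ge K_0$. Also $K(0)-K_0(0)=c/\Delta$ and $\hat K_0(0)=\av{\theta^2}-c$. For $\xi\in(2\pi/L)\bbZ$, put $b_\xi=(\Delta/L)\sum_ip_ie^{-\mathrm i\xi x_i}-\mathbf 1\{\xi=0\}$. Poisson summation gives
\begin{align*}
\frac1\Delta\int_0^LF^2&=\Delta\sum_i\sum_{j\in\bbZ}p_ip_jK(x_i-x_j)\\
&\ge c\sum_ip_i^2+\hat K_0(0)\Big(2\sum_ip_i-\frac L\Delta\Big)+\frac L\Delta\sum_\xi\hat K_0(\xi)|b_\xi|^2.
\end{align*}
The last sum will absorb the cubic term. Let $\psi$ be the majorant $\varphi^+$ for the slightly larger spacing whose parameters $\omega',q'$ satisfy $q'=1.085q$. Then $\hat\psi(0)=\sum_jq'^{j^2}\le M$. So $F-M\le\Delta\sum_jp_j\psi(\cdot-x_j)-\hat\psi(0)$, and the right side has Fourier coefficients $\hat\psi(\xi)b_\xi$. By Parseval's identity it suffices to prove
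\begin{equation}\label{eq:freq}
\gamma\hat\psi(\xi)^2\le\hat K_0(\xi)\quad(0\le\xi\le\omega),\qquad\text{where }\gamma=\frac{B-M}{3M}.
\end{equation}

Let $t=\omega-\xi$ and $v=2\omega t$, so that $t^2\le\min\{v/2,\,v^2/11.85\}$. By \eqref{eq:FT},
\[
\hat K_0(\xi)=\sum_{j\ge1}2jq^{2j^2}\big[e^{-t^2}\sinh jv-jv\big].
\]
The first term equals $e^{-\xi^2}N$, where $N=2e^{-v}(\sinh v-ve^{t^2})$. We show below that $N\ge0$. The other terms are then nonnegative too, as $\sinh jv\ge j\sinh v$.

For $\xi\ge\omega'$ we have $\hat\psi(\xi)=0$. For $\xi<\omega'$, put $v'=2\omega'(\omega'-\xi)$. Then $v-v'\ge\omega^2-\omega'^2=2\log1.085$, and
\[
e^{\xi^2/2}\hat\psi(\xi)=(1-e^{-v'})\,\Gamma,\qquad\Gamma=\sum_{j\ge1}jq'^{j^2-1}\frac{\sinh(jv'/2)}{\sinh(v'/2)}.
\]
This expression increases with $v'$, so it is at most $\hat\psi(0)\le M$.

\emph{Case $v\ge3$.} The two bounds on $t^2$ give $2ve^{t^2-v}\le0.64$. Hence $N\ge0.35$, while $\gamma M^2\le B^2/12<0.31$.

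\emph{Case $v\le3$.} Here
\[
\frac{e^{t^2}-1}{t^2}\le1+\frac{t^2}2+0.21t^4\le1+\frac{v^2}{20}+\frac{v^4}{840}\le\frac{6(\sinh v-v)}{v^3}.
\]
With $z=1-e^{-v}$ and $\alpha=1-1.5/\omega^2$, it follows that
\[
N\ge2\alpha e^{-v}(\sinh v-v)=\alpha\sum_{j\ge3}\frac{2z^j}{j(j-1)}\ge\alpha\Big(\frac{z^3}3+\frac{z^4}6\Big).
\]
Let $z'=1-e^{-v'}$, so that $z\ge0.15+0.85z'$. The convex function $\sqrt{z^3/3+z^4/6}$ lies above its tangent $0.16+\frac{19}{30}(z-0.4)\ge0.54z'$. Thus $N\ge0.29\alpha z'^2$.

On the other side, $\Gamma\le1+12.1q^3$ for $v'\le3$, so $\Gamma^2\le M$. Moreover $B-M\le0.87\alpha$, because $1.305/w-1.01e^{-w/2}$ is decreasing and is below $0.22$ at $w=2.96$. Hence $\gamma\Gamma^2\le0.29\alpha$, which proves \eqref{eq:freq}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop} for $\Delta\le3.65$]
The triple product gives
\[
\mu=-\av{\theta''\log\theta}=2\omega^2\sum_{j\ge1}(-1)^{j+1}\frac{jq^{j^2+j}}{1-q^{2j}}.
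\]
Truncating this alternating series, and then integrating $\mathrm dD=\mu\d\log\Delta$, we obtain
\begin{equation}\label{eq:mu}
1+0.95q^2\le\frac\mu{2\omega^2q^2}\le1+q^2,\qquad D\le q^2+\frac{q^4}2.
\end{equation}

\emph{Step 1: a minimal configuration has $F\le B$.} By Lemma~\ref{lem:min}(a), it suffices to show that $D+\mu\log(B\omega/\sqrt{2\pi})\le\log B-\frac12$. The right side is at least $0.66q$. By \eqref{eq:mu}, the left side is at most $q$ times $e^{-w/2}(1.03+1.052w\log(0.589w))$, where $w=\omega^2$. The maximum of this function on $w\ge2.96$ is about $0.642$.

\emph{Step 2: splitting $u\log u$.} Let $\Phi$ equal $u\log u-u^2/2M$ on $[1-2q,M]$, an interval containing the range of $\theta$, and continue it by its tangents. Then $\Phi$ is convex. Comparing second derivatives gives
\begin{equation}\label{eq:split}
u\log u\ge\Phi(u)+\frac1{2M}\Big[u^2-\frac{(u-M)_+^3}{3M}\Big].
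\end{equation}
Put $r=c/(2M\mu)$, $\lambda=\av{\theta\Phi'(\theta)}=D+1-\av{\theta^2}/M$ and $\Lambda=\lambda-\Phi'(1-2q)$. The gradient of $\Psi$ at $(1,1)$ is $(\lambda,-(1-r)\mu)$.

Take any configuration with $F\le B$ and divide its atoms arbitrarily into $n_1$ \emph{heavy} ones and some \emph{light} ones. Remove the light ones using $\Phi(u+u')\ge\Phi(u)+\Phi'(1-2q)u'$ for $u'\ge0$. Apply Lemma~\ref{lem:card} to the heavy ones, and bound $\Psi$ by its tangent plane (if $n_1=0$, take $t=0$ and $\nu\to0$). This gives
\[
\frac1\Delta\int_0^L\Phi(F)\ge\av{\Phi(\theta)}\frac L\Delta+\lambda\Big(\sum_ip_i-\frac L\Delta\Big)-(1-r)\mu\Big(n_1-\frac L\Delta\Big)-\Lambda\sum_{\rm light}p_i.
\]
Insert this, \eqref{eq:split} and Lemma~\ref{lem:quad} into \eqref{eq:F2}. The terms in $L$ cancel, leaving
\begin{equation}\label{eq:onebody}
\calF\ge\mu\sum_{\rm heavy}\big[r(1-p_i)^2-\kl(p_i,1)\big]+\mu\sum_{\rm light}p_i\Big[r(p_i-2)+1-\log p_i-\frac\Lambda\mu\Big].
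\end{equation}

\emph{Step 3: choosing the light atoms.} In a minimal configuration, call an atom light if $p_i<p_*$, for a threshold $p_*<1$. Let $\tilde p_i=mp_i$ for light atoms and $\tilde p_i=p_i$ otherwise. The masses only decrease, so \eqref{eq:onebody} applies to $\tilde p$. By Lemma~\ref{lem:min}(b),
\[
\calF(p)\ge\mu\sum_{\rm heavy}(1-p_i)^2\big[r-\beta(p_i)\big]+\mu m\sum_{\rm light}p_i\Big[\log\frac1{p_i}-T(p_i)\Big],
\]
where
\[
\beta(p)=\frac{\kl(p,1)}{(1-p)^2}=\int_0^1\frac{(1-u)\d u}{1+u(p-1)},\qquad T(p)=r(2-mp)+\frac{\Lambda+\log m}\mu.
\]
The function $\beta$ is decreasing. So is $\log(1/p)-T(p)$ on $(0,1)$, since $rm<1$. It therefore suffices to find $p_*$ with $\beta(p_*)\le r$ and $T(p_*)\le\log(1/p_*)$.

From \eqref{eq:mu} and $\av{\theta^2}\ge1+2q^2$ we get
\[
\frac1{M(1+q^2)}\le r\le\frac1{M(1+0.93q^2)},\qquad
\frac\Lambda{q^2}\le1+\frac{q^2}2-\frac{\log(1-2q)+2q}{q^2}+\frac{2.42}M\le5.58.
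\]
The last expression is convex in $q$, so only the two endpoints need checking. Hence $\Lambda/\mu\le2.79/(\omega^2(1+0.95q^2))$. These bounds on $r$ and $\Lambda/\mu$, and the bounds \eqref{eq:mu} on $\mu$, are monotone in $q$. Also, $\log(1-\mu)/\mu$ decreases in $\mu$. Evaluating each bound at the unfavorable end of an interval of $q$ gives Table~\ref{tab:fine}, which completes the proof.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
range of $q$&$p_*$&$\beta(p_*)\le$&$r\ge$&$T(p_*)\le$&$\log(1/p_*)\ge$\\
\midrule
$(0,0.05]$&$0.23$&$0.7286$&$0.8982$&$1.242$&$1.469$\\
$[0.05,0.15]$&$0.23$&$0.7286$&$0.7345$&$1.332$&$1.469$\\
$[0.15,0.20]$&$0.36$&$0.6646$&$0.6668$&$1.015$&$1.021$\\
$[0.20,0.22]$&$0.42$&$0.6411$&$0.6417$&$0.862$&$0.867$\\
$[0.22,0.2273]$&$0.445$&$0.6321$&$0.6329$&$0.799$&$0.809$\\
\bottomrule
\end{tabular}
\caption{Thresholds for $\Delta\le3.65$.}\label{tab:fine}
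\end{table}

\subsection{Coarse lattices: $\Delta\ge3.65$}\label{sec:coarse}

Here we write $\calH$ as a sum of two-point equivocations and a nonnegative remainder. Two points at distance $\delta$ with odds $\rho$ have equivocation
\[
\calE(\rho,\delta)=\frac{A(\rho,\delta)+\rho A(1/\rho,\delta)}{1+\rho}.
\]
Let $H_\rho$ be their entropy and let $g(\delta)=2\calE(1,\delta)$. Then the function $a$ of \eqref{eq:ma} is $a(\delta)=-\delta g'(\delta)$. Numerically,
\begin{equation}\label{eq:num}
0.6786\le a(3.65)\le0.679,\qquad g(3.65)\le0.1772.
\end{equation}

\begin{lemma}[Two-point inputs]\label{lem:two}
\leavevmode
\begin{enumerate}
\item[(a)] $\Xi$ decreases in $\delta$ and in $\rho\in(0,1]$. Also $0\le-\partial_\delta A\le\delta A/2$ and $0\le-\partial_\delta\calE\le\delta\calE/(4\log2)$.
\item[(b)] For any $\lambda$, the minimum of $\calE(\rho,\delta)-\lambda H_\rho$ over $\rho$ in a closed subinterval of $[0,1]$ is attained at an endpoint. In particular, $2\calE(\rho,\delta)\ge g(\delta)H_\rho/\log2$.
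\item[(c)] The function $a$ is unimodal, $\delta a(\delta)$ decreases for $\delta\ge3.39$, and $g(\delta)\le4a(\delta)/\delta^2$. For $\delta\ge3.65$, $a(\delta)\ge600\delta^5e^{-\delta^2}$.
\end{enumerate}
\end{lemma}

The last claim of (b) is the known extremality of the erasure channel; see \cite{GNSW13}.

\begin{proof}
Let $P=\rho/(1+\rho)$ and
\[
\chi=\int\frac{\varphi(y)\varphi(y-\delta)}{(1-P)\varphi(y)+P\varphi(y-\delta)}\d y.
\]
This is convex in $P$ and symmetric about $\frac12$, so it decreases on $(0,\frac12]$.

(a) We have $\partial A/\partial\log(1+\rho)=\chi$, so $\Xi$ decreases in $\rho\le1$. Let $w$ be the posterior probability of the point at $\delta$. When $0$ is sent, $A=-\bbE\log(1-w)$, and Gaussian integration by parts gives $\partial_\delta A=-\delta\,\bbE[w^2]$. Now use $2w^2\le-\log(1-w)$. Likewise $\partial_\delta\calE=-\delta\,\bbE[w(1-w)]$ under the output law, and the binary entropy of $w$ is at least $4w(1-w)\log2$ \cite{Top01}.

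(b) The second derivative in $P$ is $(\lambda-\chi)/(P(1-P))$, which can change sign only from negative to positive. The first derivative vanishes at $P=\frac12$. So the function first increases and then decreases. For the last claim, take $\lambda=g/(2\log2)$.

(c) We have $a(\delta)=\delta e^{-\delta^2/8}\int\varphi(t/\delta)/(2\cosh(t/2))\d t$. Hence $\delta a'/a=1-\delta^2/4+V$, where $V$ is the variance of the density proportional to $\varphi(y)/\cosh(\delta y/2)$. Multiplying a symmetric density by a decreasing function of $|y|$ reduces its variance. So $V$ decreases in $\delta$, and $0<V\le\min\{1,\pi^2/\delta^2\}$. This gives the first two claims.

For $t\ge\delta$ we get $a(t)\le a(\delta)(t/\delta)^2e^{-(t^2-\delta^2)/8}$, and $g(\delta)=\int_\delta^\infty a(t)\d t/t$ gives the third claim. The fourth follows from \eqref{eq:num}, since $a(\delta)e^{\delta^2/8}$ increases.
\end{proof}

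Write $a_0=a(\Delta)$ and $g_0=g(\Delta)$. To neighboring masses $p,p'$ at distance $\delta$ we assign an excess and a deviation:
\begin{align*}
\mathsf e&=(p+p')\,\calE(p'/p,\delta)+\frac{a_0\delta}\Delta+\frac{a_0}2(p\log p+p'\log p')-\frac{a_0+g_0}2(p+p'),\\
d&=\min\{1,\ (\log p)^2+(\log p')^2+(\delta-\Delta)^2\}.
\end{align*}

\begin{lemma}[One gap]\label{lem:edge}
Let $\Delta\ge3.65$ and $\rho=p'/p\le1$. If $\Xi(\rho,\delta)\le1.001a_0$ or $\delta\ge\Delta$, then $\mathsf e\ge a_0d/(150\Delta^2)$.
\end{lemma}

\begin{proof}
Put $s=(p+p')/2$, $v=\delta/\Delta$ and $\delta_*=\frac12\Delta e^{g_0/a_0}$. By Lemma~\ref{lem:two}(c), $0.5\Delta\le\delta_*\le0.676\Delta$. Direct substitution gives
\begin{equation}\label{eq:edge}
\mathsf e/a_0=s\,\Theta+\kl(s,v),\qquad \Theta(\rho,\delta)=\log\frac\delta{\delta_*}+\frac{2\calE(\rho,\delta)}{a_0}-H_\rho.
\end{equation}
Let $S(\delta)=\Theta(1,\delta)$. Then $S(\Delta)=0$ and $\delta S'=1-a(\delta)/a_0$. By Lemma~\ref{lem:two}(c), $S$ first increases and then decreases on $(0,\Delta]$, and
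\begin{equation}\label{eq:S}
S\ge\log v+1/v-1\qquad\text{for }v\ge0.93.
\end{equation}

\emph{Step 1: short gaps.} We claim that $S(1.004\delta_*)\ge0.04$, and that
\begin{equation}\label{eq:short}
\delta\le1.004\delta_*\ \text{ and }\ \Xi(\rho,\delta)\le1.001a_0\quad\Longrightarrow\quad\delta\ge0.62\delta_*\ \text{ and }\ \Theta\ge0.003.
\end{equation}
Let $\Delta$ increase with $\rho$ and $\delta/\delta_*\le1.004$ held fixed. Then $a_0$ decreases, and $\mathrm d\log\delta=-(g_0/a_0)\d\log a_0$. By Lemma~\ref{lem:two}(a) and (c),
\[
\mathrm d\log\frac A{a_0}\ge\Big(1-\frac{\delta^2}2\cdot\frac4{\Delta^2}\Big)(-\mathrm d\log a_0)\ge0,
\]
for all odds. So $\Xi/a_0$ and $\Theta$ are nondecreasing, and it suffices to prove both claims at $\Delta=3.65$.

There \eqref{eq:num} gives $\delta_*\le2.37$ and $1.001a_0<0.68$. The Gaussian capacity bound gives $g(\delta)\ge2\log2-\log(1+\delta^2/4)$. Hence $S\ge0.04$ at $1.48$ and at $2.38$, and therefore between these points. The same bound gives $\Xi(\rho,\delta)\ge\Xi(1,1.48)>0.68$ for $\delta\le1.48$. So the hypothesis of \eqref{eq:short} forces $\delta\in[1.48,2.38]$, and in particular $\delta\ge0.62\delta_*$.

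\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$[\delta_-,\delta_+]$&$\rho_0$&$\Xi(\rho_0,\delta_+)$&$\calE(\rho_0,\delta)$&$\Theta(\rho_0,\cdot)\ge$\\
\midrule
$[2.15,2.38]$&$0.04$&$0.683$&$0.0911$ at $\delta_-$&$0.007$\\
$[1.96,2.15]$&$0.08$&$0.684$&$0.1556$ at $\delta_-$&$0.003$\\
$[1.70,1.96]$&$0.14$&$0.687$&$0.2432$ at $\delta_-$&$0.010$\\
$[1.48,1.70]$&$0.35$&$0.684$&$0.3582$ at $\delta_+$&$0.011$\\
\bottomrule
\end{tabular}
\caption{Short gaps at $\Delta=3.65$. The values of $\Xi$ are given to within $0.002$ and those of $\calE$ to within $0.0002$. The last column allows for these errors.}\label{tab:coarse}
\end{table}

Take the row of Table~\ref{tab:coarse} that contains $\delta$. Since $\Xi(\rho_0,\delta_+)>0.68$, Lemma~\ref{lem:two}(a) gives $\rho>\rho_0$. Lemma~\ref{lem:two}(b) then gives $\Theta(\rho,\delta)\ge\min\{\Theta(\rho_0,\delta),S(\delta)\}$.

In the first three rows, $\delta_+^2\calE(\rho_0,\delta_-)<0.94<2a_0\log2$. So $\Theta(\rho_0,\cdot)$ increases on the interval by Lemma~\ref{lem:two}(a), and we evaluate it at $\delta_-$. In the last row we evaluate the logarithm at $\delta_-$ and $\calE$ at $\delta_+$. This gives the last column and proves \eqref{eq:short}.

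\emph{Step 2: other gaps.} With $\tau=H_\rho/\log2$, Lemma~\ref{lem:two}(b) gives
\begin{equation}\label{eq:mix}
\Theta\ge\tau S(\delta)+(1-\tau)\log(\delta/\delta_*).
\end{equation}
Let $\delta\ge1.004\delta_*$. By Step 1, \eqref{eq:S} and the shape of $S$, we have $S\ge0.002$ unless $v\in[0.93,1.08]$. On that interval $S\ge0.45(v-1)^2$. Under the hypotheses of the lemma we thus always have $v\ge0.31$ and $\Theta\ge0$, and $\Theta\ge0.002$ unless $v\in[0.93,1.08]$.

\emph{Step 3: conclusion.} Let $\eta=\mathsf e/a_0$. As $d\le1$, we may assume $\eta<1/(150\Delta^2)<0.00051$. By \eqref{eq:edge}, $(\sqrt s-\sqrt v)^2\le\kl(s,v)\le\eta$. So $s\ge0.28$ and $\Theta\le\eta/s<0.002$.

Therefore $v\in[0.93,1.08]$, and consequently $\Theta\le1.13\eta$ and $\log(\delta/\delta_*)\ge0.318$. Now \eqref{eq:mix} gives $1-\tau\le3.6\eta$ and $(v-1)^2\le2.6\eta$, so $|s-1|\le3.8\sqrt\eta$. Write $p,p'=s(1\pm w)$. Pinsker's inequality gives $w^2\le2(1-\tau)\log2\le5\eta$. Hence $|\log p|,|\log p'|\le7\sqrt\eta$, and $d\le(98+2.6\Delta^2)\eta\le150\Delta^2\eta$.
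\end{proof}

Let $\mathsf e_i$ and $d_i$ be the excess and the deviation of the gap $\delta_i=x_{i+1}-x_i$.

\begin{lemma}[Interactions beyond nearest neighbors]\label{lem:rem}
Let $\Delta\ge3.65$. Then $m\le1.001a_0$, and every minimal configuration satisfies $\calF\ge\sum_i\big(\mathsf e_i-4\Delta^3e^{-\Delta^2}d_i\big)$.
\end{lemma}

\begin{proof}
Since $(u\log u)''=1/u$, telescoping $f\log f-\sum_jf_j\log f_j$ gives
\[
\calH=\sum_i\sum_{k\ge1}Q_{i,k},\qquad
Q_{i,k}=\int_\bbR\int_0^1\!\!\int_0^1\frac{f_if_{i+k}\d\alpha\d\alpha'\d y}{\alpha f_i+f_{i+1}+\dots+f_{i+k-1}+\alpha'f_{i+k}}.
\]
The terms with $k=1$ are $Q_{i,1}=(p_i+p_{i+1})\calE(p_{i+1}/p_i,\delta_i)$. We bound each term with $k\ge2$ by its linearization at the lattice.

Fix $k\ge2$ and put $\epsilon_k=(k-1)^2\Delta^2e^{-(k-1)\Delta^2}$. Let $\Pi$ be the measure given by the integrand of $Q_{0,k}$ for unit masses on $\Delta\bbZ$, and let $Q_k$ be its total mass. Its density is at most $f_0f_k/f_1=e^{-(k-1)\Delta^2}\varphi(y-(k-1)\Delta)$. With $N(y)=1+\max_{0\le j\le k}(y-j\Delta)^2$, it follows that
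\[
Q_k\le0.076\epsilon_k,\qquad\int N\d\Pi\le1.6\epsilon_k,\qquad\int\sqrt N\d\Pi\le0.35\epsilon_k.
\]

In a general configuration, take $i=0$ and $x_0=0$, and write $p_j=e^{u_j}$ and $x_j=j\Delta+b_j$. Relative to the lattice, $f_j$ is multiplied by $\exp(V_j-b_j^2/2)$, where $V_j=u_j+b_j(y-j\Delta)$. With $\varrho^2=\max_{0\le j\le k}(u_j^2+b_j^2)$ we have $|V_j|\le\varrho\sqrt N$.

Let $w_j$ be the share of the $j$th term in the denominator at the lattice. Hoeffding's lemma gives $\log\sum_jw_je^{V_j}\le\sum_jw_jV_j+\varrho^2N/2$. Using $e^x\ge1+x$, we obtain
\[
Q_{0,k}\ge Q_k+\calL-\epsilon_k\varrho^2,\qquad\calL=\int\Big(V_0+V_k-\sum_jw_jV_j\Big)\mathrm d\Pi,\qquad|\calL|\le1.05\epsilon_k\varrho.
\]
Here $\calL$ is the differential of $Q_{0,k}$ at the lattice, a linear form in the $u_j$ and in $\zeta_j=\delta_j-\Delta$. Its coefficients in the $u_j$ sum to $Q_k$, and those in the $\zeta_j$ sum to $\mathrm dQ_k/\mathrm d\Delta$.

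Put $G_1=G-g_0=\sum_{k\ge2}Q_k$ and $m_1=m-a_0=-\Delta G_1'$. The bounds above and \eqref{eq:ma} give
\[
0\le G_1\le1.1e^{-\Delta^2},\qquad0\le m_1\le2.11\Delta^3e^{-\Delta^2}.
\]
By Lemma~\ref{lem:two}(c), $m\le1.001a_0$ and $G/m<1$. Hence $u_i<1$ by Lemma~\ref{lem:min}(a).

Let $\tilde u_j,\tilde\zeta_j$ be $u_j,\zeta_j$ clipped to $[-1,1]$, and let $\tilde\calL$ be the value of $\calL$ at the clipped variables. If $d_0,\dots,d_{k-1}$ are all below $1$, nothing is clipped and $\varrho^2\le k(d_0+\dots+d_{k-1})$. Otherwise we use $Q_{0,k}\ge0$ and $Q_k+\tilde\calL\le(0.076+1.05\sqrt{1+k^2})\epsilon_k\le1.22k\epsilon_k$. In both cases,
\[
Q_{0,k}\ge Q_k+\tilde\calL-1.22k\epsilon_k(d_0+\dots+d_{k-1}).
\]
Sum over the starting index and over $k\ge2$, and substitute in \eqref{eq:F1}:
\[
\calF-\sum_i\mathsf e_i\ge\sum_i\Big[G_1(1+\tilde u_i-p_i)+m_1\kl(p_i,1)+m_1\frac{\zeta_i-\tilde\zeta_i}\Delta-4.9\Delta^2e^{-\Delta^2}d_i\Big].
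\]
Both $1+\tilde u_i-p_i$ and $(\zeta_i-\tilde\zeta_i)/\Delta$ are at least $-d_i$. The lemma follows, because $1.1+2.11\Delta^3+4.9\Delta^2\le4\Delta^3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop} for $\Delta\ge3.65$]
Take a minimal configuration. If $n=1$, its gap is $L\ge\Delta$. If $n\ge2$, every gap satisfies $\Xi\le m\le1.001a_0$ by Lemmas~\ref{lem:min}(c) and~\ref{lem:rem}. In either case, Lemmas~\ref{lem:edge} and~\ref{lem:two}(c) give $\mathsf e_i\ge4\Delta^3e^{-\Delta^2}d_i$. Lemma~\ref{lem:rem} now yields $\calF\ge0$.
\end{proof}

\section{Discussion and conclusion}

Up to a vanishing additive error, the high-SNR capacity loss under an entropy constraint depends only on $h-C(\snr)$, and the discrete Gaussian is optimal however $h$ scales with the SNR. The competing inputs may depend on the SNR and need not have a positive minimum distance.

For large $\Delta$, $G(\Delta)$ decays with exponent $\Delta^2/8=\frac{\pi e}4\snr\,e^{-2h}$, in agreement with the high-entropy approximation of \cite{GST26}. Our error term is polynomial in the SNR, so Theorem~\ref{thm:main} does not resolve the exponentially small gap at fixed $h$. Nor does it address the convergence of the exact optimizers.

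The proof depends on the ordering of the line, through Sturm's theorem and through the expansion of the equivocation over intervals of atoms. It would be interesting to know whether the hexagonal lattice plays the same role for the complex channel, and whether Theorem~\ref{thm:circle} has a single proof covering all spacings.

\begin{thebibliography}{GNSW13}
\small
\bibitem[Ang88]{Ang88} S. Angenent. The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.} 390, 1988.
\bibitem[Bab87]{Bab87} V. F. Babenko. Approximations, widths and optimal quadrature formulae for classes of periodic functions with rearrangement invariant sets of derivatives. \emph{Anal. Math.} 13, 1987.
\bibitem[BD26]{BD26} L. Barletta and A. Dytso. Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726, 2026.
\bibitem[CK07]{CK07} H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. \emph{J. Amer. Math. Soc.} 20, 2007.
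\bibitem[CLV13]{CLV13} E. Carneiro, F. Littmann and J. D. Vaaler. Gaussian subordination for the Beurling--Selberg extremal problem. \emph{Trans. Amer. Math. Soc.} 365, 2013. arXiv:1008.4969.
\bibitem[CPW18]{CPW18} F. P. Calmon, Y. Polyanskiy and Y. Wu. Strong data processing inequalities for input constrained additive noise channels. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem[FTC00]{FTC00} G. D. Forney, M. D. Trott and S.-Y. Chung. Sphere-bound-achieving coset codes and multilevel coset codes. \emph{IEEE Trans. Inf. Theory} 46, 2000.
\bibitem[GNSW13]{GNSW13} Y. Geng, C. Nair, S. Shamai and Z. V. Wang. On broadcast channels with binary inputs and symmetric outputs. \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem[GP68]{GP68} H. Gish and J. N. Pierce. Asymptotically efficient quantizing. \emph{IEEE Trans. Inf. Theory} 14, 1968.
\bibitem[GST25]{GST25} A. Girish, S. Shamai and E. Telatar. On entropy-constrained Gaussian channel capacity via the moment problem. arXiv:2501.13814, 2025.
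\bibitem[GST26]{GST26} A. Girish, S. Shamai and E. Telatar. High signal-to-noise ratio asymptotics of entropy-constrained Gaussian channel capacity. arXiv:2601.09864, 2026.
\bibitem[Kar68]{Kar68} S. Karlin. \emph{Total Positivity}, Vol.~I. Stanford University Press, 1968.
\bibitem[KP93]{KP93} F. R. Kschischang and S. Pasupathy. Optimal nonuniform signaling for Gaussian channels. \emph{IEEE Trans. Inf. Theory} 39, 1993.
\bibitem[LB14]{LB14} C. Ling and J.-C. Belfiore. Achieving AWGN channel capacity with lattice Gaussian coding. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem[Ngu87]{Ngu87} Nguyen Thi Thieu Hoa. Best quadrature formulas and methods of reconstructing functions defined by variation diminishing kernels. \emph{Math. USSR-Sb.} 58, 1987.
\bibitem[OW90]{OW90} L. H. Ozarow and A. D. Wyner. On the capacity of the Gaussian channel with a finite number of input levels. \emph{IEEE Trans. Inf. Theory} 36, 1990.
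\bibitem[Top01]{Top01} F. Tops\o e. Bounds for entropy and divergence for distributions over a two-element set. \emph{J. Inequal. Pure Appl. Math.} 2, 2001.
\bibitem[Ung82]{Ung82} G. Ungerboeck. Channel coding with multilevel/phase signals. \emph{IEEE Trans. Inf. Theory} 28, 1982.
\bibitem[WV10]{WV10} Y. Wu and S. Verd\'u. The impact of constellation cardinality on Gaussian channel capacity. \emph{Proc. Allerton Conf.}, 2010.
\bibitem[Zhe81]{Zhe81} A. A. Zhensykbaev. Monosplines of minimal norm and the best quadrature formulae. \emph{Russian Math. Surveys} 36, 1981.
\end{thebibliography}

\end{document}
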